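# Orienting One Edge from Diverse Data Can Require Unboundedly Many Domains under Latent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery from diverse data combines domains that have their own causal graphs but share some mechanisms. Diverse-FCI is sound for this setting, and its completion by cross-domain orientation rules was left open. We ask *how many of the given domains may be needed to orient a single edge.* For identification from conditional independences and invariances on $n$ observed variables, there are three regimes. If latent variables are assumed absent, two domains always suffice. With latent variables, if each domain makes a bounded number of private changes to one baseline, the worst case is $2^{\Theta(n)}$ domains. With latent variables and unrestricted sharing, there is no bound, already for $n=17$. This last result does not depend on the tests used. We construct inv-faithful models with arbitrarily many domains $K$ in which an edge direction is identified, yet any subfamily of fewer than $2K/3-1$ distributions is reproduced exactly by an inv-faithful model with the edge reversed. We also show, without complexity assumptions, that on 21 variables a complete system of local propagation rules must combine $\Omega(K)$ domains in one step.

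## 1 Introduction

Datasets from different hospitals, laboratories or regions often overlap in their causal mechanisms. One site may share a mechanism with a second, which shares a different mechanism with a third. An analyst would like to know whether such datasets can be examined a few at a time, or whether some conclusions need a long chain of them.

Anonymous (2026) introduced a framework for this situation. Each domain has its own graph with latent variables, and no domain is a baseline. Within-domain conditional independences (CIs) and cross-domain invariances determine an *inv-Markov equivalence class*, and the algorithm Diverse-FCI learns part of it. Appendix E.4 of that paper exhibits a missed mark that can be carried over from a second domain. It leaves a complete set of cross-domain rules to future work.

It is natural to expect that only a few domains matter for any one edge. The invariances are pairwise, and there are only finitely many graphs on $n$ variables. We show that this expectation holds without latent variables and fails with them.

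The failure comes from confounders whose location cannot be read from any single domain. Consider paths $X\to C_k\leftrightarrow Y$ for $k=0,\dots,q$. Such a path makes $X$ and $Y$ inseparable in the domains where $C_k$ is an ancestor of $Y$. By comparing domains that share the mechanism of $Y$, we can learn that $Y$ is confounded with *some* $C_k$ without learning which. Call $k$ a color of that mechanism. Another domain can show that two mechanisms have no color in common. The domains thus pose a coloring problem whose vertices are mechanisms, and the number of mechanisms is not bounded by $n$. We arrange that one edge can be reversed exactly when color 0 can be avoided.

Our contributions are:

- We determine the worst-case number of domains needed to identify one mark from CIs and invariances. It is 2 under causal sufficiency. With latent variables, it is $2^{\Theta(n)}$ for a baseline with boundedly many targets per domain, and unbounded in general for $n\ge17$.
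- We prove the unbounded case for the distributions themselves, on fixed finite state spaces. It therefore applies to every method that is sound under inv-faithfulness.
- We show that on 21 variables, propagation among a small constant fraction of the domains at a time is incomplete. In particular, rules that each involve boundedly many domains cannot complete Diverse-FCI.

## 2 Background and Related Work

**Diverse data:** We follow Anonymous (2026). A *model* has observed variables $\mathbf V$ and a pool of independent latent variables. In each domain $i\in[K]$, every observed variable has a mechanism: a list of parents and a conditional distribution given them. This gives an acyclic directed mixed graph (ADMG) $\mathcal G^{(i)}$ and a distribution $P^{(i)}$.

A variable $V$ is *stable* for domains $i,j$ if its mechanism is the same in both and $P^{(i)}(v\mid\mathbf w)=P^{(j)}(v\mid\mathbf w)$ for some *witness* $\mathbf W\subseteq\mathbf V\setminus\{V\}$. The other variables form the *shift set* $I^{(i,j)}$. Stable variables keep their incoming edges:

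$$\mathcal G^{(i)}_{\overline I}=\mathcal G^{(j)}_{\overline I}\qquad\text{for } I=I^{(i,j)}.\tag{1}$$

Let $\mathcal G+I$ be $\mathcal G$ with a new node $F$ pointing to each member of $I$. A model is *inv-faithful* if two conditions hold. The CIs of $P^{(i)}$ are exactly the m-separations of $\mathcal G^{(i)}$. Moreover, $P^{(i)}(\mathbf y\mid\mathbf w)=P^{(j)}(\mathbf y\mid\mathbf w)$ exactly when $\mathbf W$ separates $F$ from $\mathbf Y$ in both $\mathcal G^{(i)}+I^{(i,j)}$ and $\mathcal G^{(j)}+I^{(i,j)}$.

**Ancestral graphs:** A path is *inducing* if every internal vertex is a collider and an ancestor of an endpoint. The maximal ancestral graph (MAG) of an ADMG joins the pairs connected by inducing paths. Its edge between $U$ and $V$ has a tail at $U$ if $U$ is an ancestor of $V$, and an arrowhead otherwise. These tails and arrowheads are its *marks*. The MAG has the same m-separations as the ADMG (Richardson & Spirtes, 2002).

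Markov equivalence of MAGs amounts to agreement on the skeleton, the unshielded colliders, and the collider status of $W$ on each common discriminating path $\langle\dots,V,W,U\rangle$ (see Ali et al., 2009). About such a path we use only that $V$ is a collider on it and a parent of $U$.

**Related work:** Without latent variables, Ghassami et al. (2018, Lemma 2) showed that two sets of single-variable experiments together orient only the edges that one of them orients alone. Proposition 3.3 is the analogue for diverse data. With latent variables, Anonymous (2026) and Zhou et al. (2025) give small examples of missed marks. Wang & Zhou (2026) prove that complete orientation of one graph under background knowledge is NP-hard as the number of variables grows. Our main bounds are unconditional, use no background knowledge, and keep the variables fixed. Appendix A gives further comparisons and credits.

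**Notations:** We write $n=|\mathbf V|$, $[q]=\{1,\dots,q\}$ and $I^{(i,i)}=\emptyset$. The graph $\mathcal G_{\overline I}$ lacks all edges with an arrowhead in $I$. A vertex is its own ancestor. A *district* is a connected component of the bidirected edges. The symbol $\oplus$ is addition modulo 2.

## 3 Combining Subfamilies of Domains

We use inv-Markov equivalence in the graphical form given by Anonymous (2026, Theorem 4.6).

**Definition 3.1.** An *instance* is a tuple of ADMGs with shift sets satisfying (1). A tuple $(\mathcal G'^{(i)})_{i\in J}$ is *equivalent* to it on $J\subseteq[K]$ if, for all $i,j\in J$, it satisfies (1) with the same shift set and $\mathcal G'^{(i)}+I^{(i,j)}$ is Markov equivalent to $\mathcal G^{(i)}+I^{(i,j)}$. A mark of the MAG of $\mathcal G^{(i)}$ is *identified by* $J\ni i$ if all tuples equivalent on $J$ have it. It is *identified* if it is identified by $[K]$.

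The identified marks are the learning target of Diverse-FCI. We measure how much of the data each one needs.

**Definition 3.2 (Domain number).** The *domain number* of a class of instances is the least $h$ such that every identified mark of every instance in the class is identified by at most $h$ of its domains. It is infinite if no such $h$ exists.

Under causal sufficiency, both the true and the competing graphs are directed acyclic graphs (DAGs). An unchanged mechanism is then witnessed by its parents, so stability of a variable is a transitive relation on domains. We include this property in the meaning of a causally sufficient instance.

**Proposition 3.3.** *Under causal sufficiency, the domain number on $n\ge2$ variables is 2.*

Next, allow latent variables but restrict the sharing. An instance has a *baseline with $s$ targets* if there are sets $\Delta_i$ of size at most $s$, with $\Delta_1=\emptyset$, such that $I^{(i,j)}=\Delta_i\cup\Delta_j$ for $i\neq j$. This is the sharing pattern of general interventions (Mascaro & Castelletti, 2023).

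**Proposition 3.4.** *Instances on $n$ variables that have a baseline with $s$ targets have domain number at most $2+\big((n+1)4^n\big)^s$.*

Taking $s=n$ shows that a baseline always gives a finite bound. We next build the instances for our lower bounds.

## 4 Colorings in the inv-Markov Equivalence Class

Fix $q\ge2$. We use $n=4q+9$ observed variables: a *switch* $T$, two *outcomes* $Y_1,Y_2$, and a *root*

$$\mathbf R=\{X,Z\}\cup\{C_k,D_k,A_k^1,A_k^2:0\le k\le q\}.$$

For nonempty $B\subseteq[q]$, put $B^+=B\cup\{0\}$. Put $\emptyset^+=\emptyset$.

**Definition 4.1 (Switch graph).** The *switch graph* for $B\subseteq[q]$ and $S_1,S_2\subseteq\{0,\dots,q\}$ has the following edges, for all $k$ and $t\in\{1,2\}$:

1. $X\to C_k\leftrightarrow D_k$, $\;C_k\to A_k^t$, and $X\to Z\leftrightarrow D_0$;
2. $A_k^t\to T$ if $k\in B^+$, and $D_k\to T$ if $k\notin B^+$;
3. $T\to Y_t$, $\;A_k^t\leftrightarrow Y_t$, and $D_k\leftrightarrow Y_t$;
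4. $C_k\leftrightarrow Y_t$ if $k\in S_t$;
5. either $C_0\to Z$ (*forward*) or $Z\to C_0$ (*reversed*).

It is *admissible* if:

- (A1) when $B\ne\emptyset$, both $S_1$ and $S_2$ meet $B^+$;
- (A2) when $B=[q]$, the sets $S_1$ and $S_2$ are disjoint;
- (A3) when it is reversed, $0\notin S_1\cup S_2$.

The variables $A_k^t$ and $D_k$ hide the sets $S_t$. One of the paths $C_k\to A_k^t\leftrightarrow Y_t$ and $C_k\leftrightarrow D_k\leftrightarrow Y_t$ is always inducing, so $C_k$ and $Y_t$ are inseparable whether or not $k\in S_t$.

**Proposition 4.2.** *If $\mathcal G$ and $\mathcal G'$ are admissible switch graphs for the same $B$, then $\mathcal G+I$ and $\mathcal G'+I$ are Markov equivalent for every $I\subseteq\{T,Y_1,Y_2\}$.*

We now specify which domains share which outcome mechanisms.

**Definition 4.3 (Design).** A *design* has two disjoint sets of *labels*, one for each outcome, and a list of $K$ domains. A domain is a triple $(u_1,u_2,B)$, where $u_t$ is a label for $Y_t$ and $B\subseteq[q]$. It is *blank* if $B=\emptyset$ and *full* if $B=[q]$. Every label must occur in a blank domain.

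A *coloring* $\sigma$ gives each label a subset of $[q]$. It *covers* a domain if the domain is blank or both $\sigma(u_1)$ and $\sigma(u_2)$ meet $B$. It *satisfies* a domain if it covers it and, when the domain is full, $\sigma(u_1)\cap\sigma(u_2)=\emptyset$.

A label names a mechanism. All domains share the root, and each has its own mechanism for $T$. The intended shift sets, for $i\ne j$, are

$$I^{(i,j)}=\{T\}\cup\{Y_t:\text{domains } i,j\text{ have different labels for }Y_t\}.\tag{2}$$

**Theorem 4.4.** *Every design has an inv-faithful model with forward admissible switch graphs and shift sets (2). Its distributions are strictly positive, its finite observed state spaces depend only on $q$, and the following hold.*

1. *If no coloring satisfies all domains, then $C_0\to Z$ is identified. It also appears in every MAG of every inv-faithful model with the same $K$ distributions.*
2. *If a coloring satisfies the domains in $J$, then some tuple equivalent on $J$ has $Z\to C_0$ in each domain.*
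3. *If a coloring satisfies the domains in $J$ and covers all $K$ domains, then $(P^{(i)})_{i\in J}$ is generated exactly by an inv-faithful model with $Z\to C_0$ in each domain.*

Thus the direction of one edge, between two variables that never shift, is identified exactly when a coloring problem has no solution. The true graphs have a common topological order, so the effect does not depend on edge reversals between domains.

## 5 Lower Bounds on the Number of Domains

Our main result comes from two-coloring a long path.

**Theorem 5.1.** *For every $\ell\ge1$ there is an inv-faithful model with latent confounding, 17 observed variables and $K=3\ell$ domains such that:*

1. *the edge $C_0\to Z$ is identified;*
2. *any subfamily of fewer than $2\ell-1$ of its distributions is generated exactly by an inv-faithful model with $Z\to C_0$.*

*The distributions are strictly positive on a finite state space independent of $\ell$, and only three variables ever shift. The domain number on $n$ variables is infinite for every $n\ge17$.*

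Given such a subfamily, no method that is sound under inv-faithfulness can orient the edge, even with infinite samples and arbitrary tests. Given all domains, CIs and invariances suffice.

A baseline restores finiteness, but the exponential dependence in Proposition 3.4 is necessary.

**Theorem 5.2.** *With latent confounding, instances on $n$ variables that have a baseline with one target have domain number $\Omega(2^{n/4}/\sqrt n)$. This holds even if all non-baseline domains have the same target. Hence, for each fixed $s\ge1$, the domain number for a baseline with $s$ targets is $2^{\Theta(n)}$.*

Anonymous (2026, Appendix E.3) distinguishes diverse data from general interventions by the sharing of mechanisms between non-baseline domains. By Proposition 3.4 and Theorem 5.1, this feature changes the domain number from finite to infinite.

## 6 Learning with Cross-Domain Rules

Theorem 5.1 leaves open that small rules, applied repeatedly, could carry information along a long chain. To exclude this, we consider a much stronger procedure that passes lists of entire graphs between groups of domains.

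A *candidate* on $J$ is a tuple equivalent on $J$ for which $\mathcal G'^{(i)}+I^{(i,j)}$ is Markov equivalent to $\mathcal G^{(i)}+I^{(i,j)}$ for all $i\in J$ and *all* $j\in[K]$. Each domain therefore uses all its $F$-nodes, as in Diverse-FCI.

**Algorithm 1: Propagation of width $\omega$**

- **Phase I:** For every nonempty $J$ with $|J|\le\omega$, let $\Lambda_J$ contain all candidates on $J$.
- **Phase II:** For such sets $J'\subset J$, delete each member of $\Lambda_J$ whose restriction is not in $\Lambda_{J'}$, and each member of $\Lambda_{J'}$ with no extension in $\Lambda_J$. Repeat until nothing changes.
- **Output:** For each $i$, the marks common to the MAGs of all members of $\Lambda_{\{i\}}$.

A *rule of width $\omega$* inspects at most $\omega$ domains. It places a mark that holds in every candidate on those domains that carries the marks placed so far. The rules of Diverse-FCI act inside one domain, and rules that copy marks between domains involve two.

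Algorithm 1 outputs every mark derivable by rules of width $\omega$. Indeed, by induction the surviving candidates carry all earlier marks. Those on the inspected domains then carry the new mark, and Phase II extends this to all survivors. At width $K$, the algorithm is complete.

**Theorem 6.1.** *There is $\varepsilon>0$ such that, for infinitely many $K$, some inv-faithful model with latent confounding, 21 observed variables and $K$ domains has an identified edge $C_0\to Z$ on which Algorithm 1 outputs no mark at any width $\omega\le\varepsilon K$.*

The width needed for completeness is therefore $\Theta(K)$. The same construction also restricts general algorithms.

**Corollary 6.2.** *Deciding whether a mark of a given instance is identified is coNP-complete on 21 observed variables, with latent variables allowed and $K$ part of the input.*

## 7 Conclusion

Under causal sufficiency, each identified orientation follows from a pair of domains. With latent confounding it may require exponentially many domains around a baseline, and arbitrarily many without one. Cross-domain rules of bounded width can improve Diverse-FCI, but they cannot complete it, even on a fixed set of variables.

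## A Detailed Related Work

**Numbers of datasets.** Eberhardt et al. (2005) count the experiments needed when the learner chooses them. We count how many of a given family are needed for one conclusion. Sussex et al. (2021) extend the submodularity result of Ghassami et al. (2018) to experiments with several targets, and we regard Proposition 3.3 as an adaptation of this line of work. Mayo-Wilson (2014) proves limits on combining studies that each measure only some variables. Here every domain measures all observed variables.

**Techniques.** Zhou et al. (2025) exploit the fact that an intervention can break an inducing path, which is also how our switch works. Wang & Zhou (2026) use two sets of bidirected edges as the color classes of a hypergraph. Theorem 5.2 rests on the same coloring problem, applied to the classical complete hypergraph, through a different graph construction.

Parity constructions are standard in non-identifiability proofs (Shpitser & Pearl, 2006). Our use of weak parity signals was suggested by the analysis of latent models near the uniform distribution in Evans (2018). Algorithm 1 is the local consistency procedure of constraint satisfaction (Feder & Vardi, 1998). The reduction in Appendix B.7 is a standard type of reduction to bipartite list coloring (cf. Kratochvíl, 1993).

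## B Proofs

### B.1 Proof for Proposition 3.3

The edge $U\to V$ with shift set $\{V\}$ is identified by two domains and not by one. For the upper bound, suppose that $K\ge2$ and no pair $\{i,j\}$ identifies the edge $U\to V$ of $\mathcal G^{(i)}$.

Fix $j\ne i$. Some DAG with $V\to U$ is Markov equivalent to $\mathcal G^{(i)}$ after both are augmented by $I^{(i,j)}$. Give $F$ two new nonadjacent parents in both graphs. They remain equivalent, and all edges at $F$ become compelled. So $U$ and $V$ lie in one chain component $Q_j\subseteq\mathbf V$ of the essential graph.

By Andersson et al. (1997), a chain component has a chordal skeleton and contains no unshielded collider, and its members have the same parents outside it. In particular, $I^{(i,j)}$ contains $Q_j$ or is disjoint from it.

Let $Q=\bigcap_{j\ne i}Q_j$. An outside parent of a member of $Q$ lies outside some $Q_j$, so it is a parent of all of $Q$. The skeleton on $Q$ is chordal. It therefore has an acyclic orientation without unshielded colliders in which $V$ comes first.

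Let $J=\{j:I^{(i,j)}\cap Q=\emptyset\}$. The members of $Q$ have the same parent sets in all domains of $J$. Install the new orientation in these domains. For $j\in J$, transitivity shows that $I^{(j,l)}$ is disjoint from $Q$ if $l\in J$ and contains $Q$ otherwise. Hence (1) is preserved, and the members of $Q$ have the same outside parents in each $\mathcal G^{(j)}+I^{(j,l)}$ with $j\in J$.

Consequently no unshielded collider changes. A new cycle would have to leave $Q$ at some $W$ and return through an outside parent. That parent also points to $W$, which gives a cycle in the old graph. The new tuple is thus equivalent on $[K]$ and has $V\to U$. ∎

### B.2 Proof for Proposition 3.4

Call $(\Delta_j,\mathcal G^{(j)})$ the type of domain $j$. By (1), it is determined by $\Delta_j$ and the directed and bidirected edges into $\Delta_j$. There are at most $(n+1)^s4^{ns}$ types.

For an identified mark in domain $i$, take a minimal identifying set $J\supseteq\{1,i\}$. Suppose distinct $j,l\in J\setminus\{1,i\}$ have the same type. Extend any tuple equivalent on $J\setminus\{l\}$ by $\mathcal G'^{(l)}=\mathcal G'^{(j)}$.

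The conditions between $l$ and a third domain are those already met by $j$. Between $l$ and $j$, condition (1) is trivial, and Markov equivalence holds because $I^{(j,l)}=I^{(j,1)}$. So the extension is equivalent on $J$ and has the mark. Then $J\setminus\{l\}$ identifies the mark, contradicting minimality. ∎

### B.3 Proof for Proposition 4.2

For later use we include one more graph. Let $\mathcal N_B$ be the forward switch graph with $S_1=S_2=\emptyset$, with edges $X\to Y_1$ and $X\to Y_2$ added if $B\ne\emptyset$. Let $\mathcal G$ be admissible or equal to $\mathcal N_B$. We compute the MAG of $\mathcal G+I$.

An inducing path with at least two edges contains a bidirected edge, by acyclicity. Its internal vertices lie in one nontrivial district, and each endpoint lies in that district or is a parent of an internal vertex. The outcomes have no children, so they are never internal.

**Neither endpoint is an outcome.** Delete both outcomes. The nontrivial districts are $\{C_0,D_0,Z\}$ and $\{C_k,D_k\}$ for $k\ge1$, and their only outside parent is $X$. The only relevant nonadjacent pairs are $(X,D_k)$. These vertices have no proper ancestors, so no adjacency is added.

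**One endpoint is $Y_t$.** Delete the other outcome. The district of $Y_t$ consists of $Y_t$, $Z$ and all $A_k^t,C_k,D_k$. Only the adjacencies to $C_k$, $X$ and $Z$ remain to be decided.

- $C_k$ is adjacent to $Y_t$, through $A_k^t$ if $k\in B^+$ and through $D_k$ otherwise.
- If $B\ne\emptyset$, then $X$ is adjacent to $Y_t$. This is direct in $\mathcal N_B$, and otherwise (A1) gives an inducing path $X\to C_k\leftrightarrow Y_t$. If $B=\emptyset$, no neighbor of $X$ is an ancestor of $X$ or $Y_t$, so they are nonadjacent.
- If $B=\emptyset$, then $Z\leftrightarrow D_0\leftrightarrow Y_t$ is inducing. If $B\ne\emptyset$, then $D_0$ has no children and cannot be internal. Neither can $X$, which has no arrowheads. The only remaining path is $Z\to C_0\leftrightarrow Y_t$, which (A3) excludes.

**The endpoints are $Y_1,Y_2$.** If $B\ne[q]$, then $Y_1\leftrightarrow D_k\leftrightarrow Y_2$ is inducing for some $k\notin B^+$. If $B=[q]$, an inducing path consists of bidirected edges and avoids the childless vertices $D_k$. It must be $Y_1\leftrightarrow C_k\leftrightarrow Y_2$, which (A2) excludes.

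The skeleton thus depends only on $B$ and $I$. So does ancestry between adjacent vertices, apart from the pair $C_0,Z$. At most two MAGs arise, and they differ by reversing this edge.

Every other neighbor of $Z$ is adjacent to $C_0$. Every other neighbor of $C_0$ that is not adjacent to $Z$ is a child of $C_0$ in the MAG. So the unshielded colliders agree.

Suppose the status of $W$ differs on a common discriminating path $\langle\dots,V,W,U\rangle$. Since $V$ is a collider in both graphs, the reversed edge is the one between $W$ and $U$. Then $V$, a parent of $U$, must be $X$. But $X$ is never a collider. The two MAGs are therefore equivalent. ∎

### B.4 Proof for Theorem 4.4

Let $\mathcal M_B$ be the forward MAG just computed, without $F$. We first extract a coloring from an arbitrary competing tuple, whose graphs need not be switch graphs.

**Lemma B.1.** *Fix a design. Let $(\mathcal G'^{(i)})_{i\in[K]}$ satisfy (1) with shift sets (2), and let each graph be Markov equivalent to the $\mathcal M_B$ of its domain. If one of their MAGs lacks $C_0\to Z$, then some coloring satisfies all domains.*

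*Proof.* Edges, paths and ancestors refer to the competing graphs. Markov equivalence gives two facts. Vertices nonadjacent in $\mathcal M_B$ are joined by no inducing path, and in particular by no edge. The middle vertex of an unshielded triple of $\mathcal M_B$ is an ancestor of one of its ends exactly when it is a non-collider in $\mathcal M_B$.

**Step 1: common structure.** Every neighbor of $Y_t$ in $\mathcal M_B$ belongs to an unshielded collider at $Y_t$: pair $T$ with $C_0$, and any other neighbor with $A_0^t$ or $A_1^t$. So the outcomes have no children. Any two neighbors of $T$ in $\mathbf R$ form an unshielded collider at $T$, and there are at least two. So $T$ has no child in $\mathbf R$. Thus $\mathbf R$ contains its own ancestors. By (1), it induces the same graph $\mathcal H$ in every domain.

The colliders $\langle X,C_k,D_k\rangle$ and $\langle X,Z,D_0\rangle$ show that $X$ has no parents and that $C_k$ is not an ancestor of $D_k$. The non-collider $\langle X,C_k,A_k^t\rangle$ then makes $C_k$ an ancestor of $A_k^t$. The non-colliders $\langle C_k,A_k^t,T\rangle$ and $\langle A_k^{3-t},T,Y_t\rangle$ give

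$$C_k,\ A_k^1,\ A_k^2\text{ are ancestors of both outcomes whenever }k\in B^+.\tag{3}$$

Put $\mathbf R_k=\{C_k,D_k,A_k^1,A_k^2\}$, with $Z$ added to $\mathbf R_0$. In $\mathcal H$, these blocks are connected only through $X$. Hence a directed path in $\mathcal H$ that starts in $\mathbf R_k$ stays there.

For a label $u$ of $Y_t$, condition (1) makes the edges between $Y_t$ and $\mathbf R$ the same in all domains containing $u$. Define $S_u=\{k:C_k\leftrightarrow Y_t\text{ in these domains}\}$.

**Step 2: color 0 is unused.** By hypothesis, $C_0$ is not an ancestor of $Z$ in $\mathcal H$. There is an inducing path from $Z$ to $C_0$, and it lies in $\mathcal H$. Its last edge has an arrowhead at $C_0$, since otherwise $C_0$ would be an ancestor of $Z$ or lie on a directed cycle.

Suppose $u$ occurs in a non-blank domain and $0\in S_u$. By (3), appending $C_0\leftrightarrow Y_t$ gives an inducing path from $Z$ to $Y_t$ in that domain. These vertices are nonadjacent in $\mathcal M_B$, so $0\notin S_u$.

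**Step 3: disjointness.** In a full domain, a common element $k$ of $S_{u_1}$ and $S_{u_2}$ would make $Y_1\leftrightarrow C_k\leftrightarrow Y_2$ inducing, by (3). So these sets are disjoint.

**Step 4: covering.** Let $u$ be a label of $Y_t$ that occurs in a full domain, and let domain $i$ contain $u$ and have $B\ne\emptyset$. We show that $S_u$ meets $B$. Recall that $u$ also occurs in a blank domain. In domain $i$:

(a) There is no edge between $X$ and $Y_t$, because there is none in the blank domain.

(b) If $k\notin B^+$, then $C_k$ is not an ancestor of $Y_t$. A directed path would leave $\mathbf R_k$ either by $D_k\to T$ or by an edge into $Y_t$. Step 1 excludes the first case. In the second, the same path exists in the blank domain, where $\langle X,C_k,Y_t\rangle$ is an unshielded collider.

(c) If $k\in B^+$, then $D_k$ is not an ancestor of $Y_t$. A directed path would leave $\mathbf R_k$ from $A_k^1$, from $A_k^2$, or from a parent of $Y_t$. Each of these is an ancestor of $Y_t$ in the full domain, where $\langle Y_1,D_k,Y_2\rangle$ is an unshielded collider.

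Take an inducing path from $X$ to $Y_t$ in domain $i$. By (a), it has internal vertices. They are ancestors of $Y_t$, since $X$ has no parents. None is the other outcome. None is $Z$, because the rest of the path would be inducing between $Z$ and $Y_t$. The first internal vertex is therefore some $C_k$, and $k\in B^+$ by (b).

The next vertex is not $D_k$, by (c). It is not $A_k^1$ or $A_k^2$, because the first two edges would then form an inducing path from $X$ to that vertex. So it is $Y_t$. This edge has an arrowhead at $C_k$ and $Y_t$ has no children, so $k\in S_u$. Step 2 gives $k\in B$.

Finally, set $\sigma(u)=S_u$ if $u$ occurs in a full domain, and $\sigma(u)=[q]$ otherwise. By Steps 2–4, this coloring satisfies every domain. ∎

We next construct the distributions. Let $\mathcal B_u$ be the family of nonempty sets $B$ that occur in a domain with label $u$. A *selection* chooses $\kappa(u,B)\in B^+$ for every $u$ and $B\in\mathcal B_u$. Together with an orientation of the edge between $C_0$ and $Z$, it gives each domain a switch graph, with $S_t=\{\kappa(u_t,B'):B'\in\mathcal B_{u_t}\}$.

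The *standard selection* chooses $0$ for labels of $Y_1$ and $\min B$ for labels of $Y_2$. Its forward graphs are admissible.

**Lemma B.2.** *Every design has strictly positive distributions $(P^{(i)})$, on finite state spaces depending only on $q$, such that:*

1. *for every selection and either orientation, they are generated by mechanisms with the corresponding switch graphs, where the root mechanisms are common to all domains and the mechanism of $Y_t$ depends only on its label;*
2. *their CIs and invariances are exactly those prescribed by admissible switch graphs with the sets (2).*

*Proof.* Each observed variable is a vector of bits of up to three kinds.

**Main bits.** Every observed variable has one main bit, and $X,Y_1,Y_2$ have no other bits. Each bidirected edge in items 1 and 3 of Definition 4.1 has a binary *edge latent* with a free distribution. The main bit of a root variable has a free kernel given its edge latents and the main bits of its parents from item 1.

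**Link bits.** The variables $C_0$ and $Z$ have further bits $z_C$ and $z_Z$, with a free joint distribution. In the forward case we draw $z_C$ and then $z_Z$ given $z_C$. In the reversed case we use the other factorization. The kernels of the main bits of $A_0^1$ and $A_0^2$ also read $z_C$.

**Channel bits.** There is one channel for each pair $(B,t)$ with $\emptyset\ne B\subseteq[q]$. We omit the channel from the notation. For each $k\in B^+$, it has independent fair latent bits $e_k,f_k,g_k$. It adds a bit $c_k$ to $C_k$ and a bit $a_k$ to $A_k^t$:

$$c_k=X\oplus e_k,\qquad a_k=f_k\oplus g_kc_k.$$

It also adds a bit $p$ to $T$. All bits of $T$ are drawn jointly from a free kernel given all bits of its parents, with a separate kernel for each domain.

For label $u$, the outcome $Y_t$ computes a message from each channel $(B,t)$ with $B\in\mathcal B_u$. Write $\kappa=\kappa(u,B)$. If $(g_k)_{k\in B^+}$ is the indicator vector of $\kappa$, the message is

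$$p\oplus e_\kappa\oplus\bigoplus_{k\in B^+}f_k\;=\;p\oplus X\oplus\bigoplus_{k\in B^+}a_k.\tag{4}$$

Otherwise it is a private fair coin. The outcome computes the left side, so it reads neither $X$ nor any $a_k$. It is then drawn from a free kernel, specific to $u$, given its messages, its edge latents and the main bit of $T$.

These mechanisms have the required graphs. In particular, $e_\kappa$ creates the edge $C_\kappa\leftrightarrow Y_t$. Let $\theta$ collect all free distributions and kernels. It ranges over a product of simplices. The probabilities in $P^{(i)}_\theta$ are polynomials in $\theta$, and they are positive in its interior.

**The selection does not affect the distributions.** Given $X$, the map $(e_k,f_k,g_k)\mapsto(c_k,a_k,g_k)$ is a bijection. So all bits $c_k,a_k,g_k$, over all channels, are fair and mutually independent. They are also independent of the edge latents and of the main and link bits of the root.

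Since $T$ reads only observed bits, the $g_k$ remain fair and independent given $\mathbf R$, $T$ and the edge latents. Under this conditioning, the messages are independent. Each equals the right side of (4) with probability $\rho_B=2^{-|B^+|}$ and is a fair coin otherwise. This description involves neither the selection nor the orientation, which proves part 1 for every interior $\theta$.

**Separations give constraints.** Use the standard selection. By the global Markov property, m-separations give CIs. Suppose $\mathbf W$ separates $F$ from $\mathbf Y$ in both augmented graphs for $i,j$. Then neither conditional distribution changes when the variables in (2) are replaced by uniform noise. The two modified models coincide, so the invariance holds. This is the bridge argument of Anonymous (2026).

**No other constraints hold.** Each CI or invariance is a system of polynomial equations in $\theta$, and there are finitely many such statements. It suffices to violate each unprescribed statement at some $\theta$, since a generic interior $\theta$ then violates all of them.

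Fix a domain $i$ with set $B$, and specialize its parameters as follows. If $B\ne\emptyset$, set $p=\bigoplus_k a_k$ in channels $(B,1)$ and $(B,2)$. In every other channel, let $p$ be a fair coin and let the outcome ignore the message. Let the main bit of $T$ read only main bits.

The channel bits are now independent of the main and link bits. Each message still in use equals $X$ with probability $\rho_B$ and is a fair coin otherwise. Averaging an outcome's kernel over this message is an invertible linear map, since $\rho_B>0$.

Hence the main bits, link bits and edge latents form a binary Bayesian network whose kernels range over a set with nonempty interior. Its ADMG $\widetilde{\mathcal N}_B$ is obtained from $\mathcal N_B$ by deleting $C_0\to Z$ and adding $z_C\to z_Z$, $z_C\to A_0^1$ and $z_C\to A_0^2$.

We claim that, for $I\subseteq\{T,Y_1,Y_2\}$, every m-connection in $\mathcal N_B+I$ given $\mathbf W$ lifts to one between bits of its endpoints in $\widetilde{\mathcal N}_B+I$, given all main and link bits of $\mathbf W$. Use the equivalent definition by walks: a walk is open if its colliders lie in $\mathbf W$ and its non-colliders do not. Take a shortest open walk, and consider any use of $C_0\to Z$.

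- At the $C_0$ end, the walk stops or continues to some $A_0^t$. Indeed, a segment $V\ast\!\!\to C_0\to Z$ with $V\in\{X,D_0\}$ can be shortened to $V\ast\!\!\to Z$. A segment $Z\leftarrow C_0\to Z$ can be shortened to $Z$, which has no children.
- At the $Z$ end, the walk stops. A segment $V\ast\!\!\to Z\leftarrow C_0$ with $V\in\{X,D_0\}$ can be shortened to $V\ast\!\!\to C_0$, and $C_0\to Z\leftarrow C_0$ can be shortened to $C_0$. By the previous item, $C_0$ does not become a collider.

Replace these occurrences of $C_0,Z$ by $z_C,z_Z$, and all other observed vertices by their main bits. This proves the claim.

For any DAG with binary nodes, almost all kernels give a distribution whose CIs are exactly the d-separations (Meek, 1995). By Appendix B.3, $\mathcal N_B+I$ is equivalent to the augmented admissible graphs. Thus each unprescribed CI in domain $i$ fails among the main and link bits for some $\theta$. Adding the independent channel bits cannot restore it.

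For an unprescribed invariance between $i$ and $j$, we may assume that $F$ is m-connected to $\mathbf Y$ given $\mathbf W$ in domain $i$. Apply Meek's theorem with $F$ as an additional binary node. The two values of $F$ give parameters $\theta,\theta'$ with

$$P^{(i)}_\theta(\mathbf y\mid\mathbf w)\ne P^{(i)}_{\theta'}(\mathbf y\mid\mathbf w)$$

for some $\mathbf y$ and some $\mathbf w$ of positive probability under both. These parameters differ only in the kernels that domain $i$ uses for the variables in (2), and domain $j$ uses none of those kernels.

Mix every kernel with the same small amount of the uniform kernel. The inequality persists, all distributions become positive, and $P^{(j)}$ is the same at both points. The invariance therefore fails at one of them. ∎

*Proof of Theorem 4.4.* Take the distributions of Lemma B.2, with the standard selection and the forward orientation.

We check the shift sets. The empty set separates $F$ from the root. If $Y_t$ has the same label in two domains, then $\mathbf R\cup\{T\}$ separates $F$ from it in both. Indeed, a path through the other outcome is blocked there, and a path starting $F\to T$ is blocked at $T$ or at the next vertex. So each variable outside (2) has a shared mechanism and a witness. Each variable in (2) is adjacent to $F$, and so has no witness by Lemma B.2. The shift sets are therefore (2), and the model is inv-faithful.

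For part 1, apply Lemma B.1 to any equivalent tuple. The lemma also applies to any inv-faithful model with the same distributions. Such a model has Markov equivalent graphs, and its shift sets consist exactly of the variables without witnesses.

For part 2, use the reversed switch graphs with $S_t=\sigma(u_t)$. They satisfy (1) and are admissible on $J$, so Proposition 4.2 applies.

For part 3, covering allows a selection with $\kappa(u,B)\in\sigma(u)\cap B$ for all $u$ and $B\in\mathcal B_u$. Its reversed graphs are admissible on $J$. By Lemma B.2, they generate the same distributions and prescribe exactly their CIs and invariances. The check of the shift sets is unchanged, so this model on $J$ is inv-faithful. ∎

### B.5 Proof for Theorem 5.1

Take $q=2$, so $n=17$. Use labels $v_1,\dots,v_{2\ell}$, with odd indices for $Y_1$ and even indices for $Y_2$. The $3\ell$ domains are:

- a full domain containing $v_r$ and $v_{r+1}$, for each $1\le r<2\ell$;
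- the blank domains $(v_{2r-1},v_{2r},\emptyset)$, for $1\le r\le\ell$;
- the domain $(v_1,v_{2\ell},\{1\})$.

The full domains force the sets $\sigma(v_r)$ to alternate between $\{1\}$ and $\{2\}$. The two ends then differ, which violates the last domain. By Theorem 4.4(1), $C_0\to Z$ is identified.

A subfamily of fewer than $2\ell-1$ domains omits a full domain, say that of $v_r,v_{r+1}$. Color $v_1,\dots,v_r$ alternately, starting with $\{1\}$. Do the same for $v_{2\ell},\dots,v_{r+1}$. This coloring covers all domains and satisfies all except possibly the omitted one.

Theorem 4.4(3) gives the reversed model, and Theorem 4.4(2) shows that the subfamily identifies neither mark. For $n>17$, add isolated stable variables. They remain isolated in every equivalent graph. ∎

### B.6 Proof for Theorem 5.2

Let $r\ge2$ and $q=2r-1$, so $n=8r+5$. Use one label for each outcome. Take a blank domain, a full domain, and one domain for each $r$-subset of $[q]$. All shift sets equal $\{T\}$, so the instance has a baseline with one target.

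Of two disjoint subsets of $[q]$, one has at most $r-1$ elements and misses an $r$-subset. Thus no coloring satisfies all domains, and $C_0\to Z$ is identified.

Omit the domain of an $r$-subset $B$, and color the labels $B$ and $[q]\setminus B$. Every other $r$-subset meets both sets, so this coloring satisfies the remaining domains. By Theorem 4.4(2), every identifying subfamily contains all

$$\binom{2r-1}{r}=\Omega(4^r/\sqrt r)=\Omega(2^{n/4}/\sqrt n)$$

subset domains. Isolated variables handle the other large values of $n$, and Proposition 3.4 gives the upper bound. ∎

### B.7 Proof for Theorem 6.1 and Corollary 6.2

**From formulas to designs.** Take $q=3$, so $n=21$. Given a CNF formula with three literals per clause, build a bipartite graph whose vertices have lists of colors.

Each Boolean variable $x$ has list $\{1,2\}$, representing its truth value. Each clause $c$ has list $\{1,2,3\}$. Suppose the $r$-th literal of $c$ is false when its variable $x$ has color $a$. Put $b=3$ if $r\ne3$, and $b=3-a$ if $r=3$. Add a path $x-y-y'-c$, where the new vertices $y,y'$ have lists $\{a,b\}$ and $\{b,r\}$.

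In a proper list coloring, if $c$ has color $r$, then $y'$ has color $b$ and $y$ has color $a$. So $x$ does not have color $a$, and the literal is true.

Conversely, an assignment satisfying $c$ extends to its three paths by the following *local rule*. Give $c$ the index of its first true literal, and on that path give $y,y'$ the colors $a,b$. On another path, with index $r'$, give $y'$ the color $r'$. Give $y$ the color 3 if $r'\ne3$, and otherwise the color in $\{1,2\}$ not used by $x$.

Now make the vertices $x,y'$ labels for $Y_1$, and the vertices $y,c$ labels for $Y_2$. Create a full domain for each edge. Give each vertex a new partner label for the other outcome, and a blank domain with that partner. If its list has two elements, add a second domain with the partner, with $B$ equal to the list.

A proper list coloring satisfies the design when we use singleton sets and give each partner the set $[3]$. A coloring that satisfies the design gives a proper list coloring by choosing a listed color from each set. By Theorem 4.4, $C_0\to Z$ is identified exactly when the formula is unsatisfiable. The number of domains is linear in the number of variables and clauses.

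This proves the hardness in Corollary 6.2. An equivalent tuple lacking the mark certifies non-identification. It can be checked by $O(K^2)$ comparisons of graphs of constant size, so the problem is in coNP.

**The width bound.** We use two published results. There is $\delta>0$ and there are unsatisfiable 3-CNF formulas with arbitrarily many variables $\nu$ and $O(\nu)$ clauses that have no resolution refutation of width at most $\delta\nu$ (Ben-Sasson & Wigderson, 2001). For such a formula with $\nu$ large, Atserias & Dalmau (2008) give a nonempty family $\mathcal A$ of partial assignments such that:

- no member falsifies a clause;
- $\mathcal A$ is closed under restriction;
- each member defined on fewer than $\lfloor\delta\nu\rfloor$ variables extends within $\mathcal A$ to any further variable.

Take the design of this formula, so that $K=\Theta(\nu)$ and $C_0\to Z$ is identified. Associate with each variable label its own variable. Associate with each clause or path label the variables of its clause, and with each partner nothing. Let $\mathrm{var}(J)$ collect the variables associated with the labels occurring in $J$. Then $|\mathrm{var}(J)|\le3|J|$.

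Suppose $3\omega\le\lfloor\delta\nu\rfloor$ and $|J|\le\omega$. Each member of $\mathcal A$ defined exactly on $\mathrm{var}(J)$ satisfies every clause with a clause or path label in $J$. The local rule therefore colors the labels of $J$ so as to satisfy its domains. By Proposition 4.2, the corresponding reversed switch graphs form a candidate on $J$. Let $\Gamma_J$ be the set of these candidates.

Each $\Gamma_J$ is nonempty, by extending the empty assignment. The graph given to domain $i$ depends only on the values on $\mathrm{var}(\{i\})$. Hence, for $J'\subset J$, every member of $\Gamma_J$ restricts to a member of $\Gamma_{J'}$, and every member of $\Gamma_{J'}$ extends to a member of $\Gamma_J$.

No member of these sets can be the first of them to be deleted in Phase II, so all survive. The restrictions of the true tuple survive for the same reason. Each $\Lambda_{\{i\}}$ thus retains both $C_0\to Z$ and $Z\to C_0$, and neither mark is output. Since $K=\Theta(\nu)$, this holds for all $\omega\le\varepsilon K$ with a fixed $\varepsilon>0$. ∎

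## C Limitations and Future Work

**Limitations:** These are worst-case results about population distributions. The distributions in Lemma B.2 are inv-faithful, but they are built to hide the colors. Other distributions on the same graphs may reveal colors through the equality constraints of Verma & Pearl (1990). Theorem 5.1 applies to arbitrary tests, whereas Theorems 5.2 and 6.1 concern inference from CIs and invariances.

**Future Work:** We have not optimized the constants 17 and 21, and the least $n$ with infinite domain number remains open. For a baseline with unrestricted targets, our bounds leave a gap between $2^{\Omega(n)}$ and $2^{O(n^2)}$. It would also be useful to find broad classes of confounded models in which rules of small width are complete.
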